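# Audit and Repair: Exact Regret for Competing Bandits without Collision Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a matching platform must learn their preferences while competing for the same arms. In the decentralized serial dictatorship model, the known order-optimal algorithms pass messages through collisions. We remove this channel. An agent sees only its own reward, cannot tell a rejection from a reward of zero, starts at an arbitrary time, and knows only the number of arms $K$. We give an algorithm, Audit and Repair (AR), under which the agent of rank $j$ has regret at most $c_j\log T+o(\log T)$. The constant $c_j$ is explicit, and is at most $\frac{j-1}{2\Delta^2}+\frac{K-j}{2\Delta}+j-1$ when the smallest gap is $\Delta$. For Bernoulli rewards it is exact on every instance, and no agent can lower it by switching to another consistent bandit algorithm. The upper bound has a finite-time form with polynomial remainder terms, and extends to markets with arbitrary priorities.

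## 1 INTRODUCTION

On a labor or crowdsourcing platform, participants discover which partners suit them by trying them, and each trial may displace somebody else. Liu et al. (2020) modeled this as a bandit problem. Sankararaman et al. (2021) studied its decentralized version under serial dictatorship. Their main theorem gives the agent of rank $j$ regret $O(jK\log T/\Delta^2)$ under the algorithm UCB-D3. Wang and Li (2024) improved this to the optimal order $O(j\log T/\Delta^2+K\log T/\Delta)$.

In both algorithms the agents start together, know how many they are, and use collision notifications to learn their ranks and exchange messages. We obtain a smaller coefficient of $\log T$ on every instance without any of these resources.

**Model Overview.** In every round, each of $N$ agents selects one of $K\ge N$ arms. An arm serves the highest ranked agent that selects it, and the others receive zero. Nobody is told whether they were served.

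**Objective.** Each agent compares its total reward with what its stable partner would have given it. We seek the exact coefficient of $\log T$ in this regret, together with a bound valid at every horizon.

**Why is learning from rewards alone hard?** Exploration by other agents biases an agent's estimates, and the affected samples cannot be identified. An agent must also keep revisiting occupied arms, since the occupant may be there by mistake. When the occupant leaves, a second agent must notice and move, which frees an arm for a third, and so on. Testing every link of this chain at confidence $1-1/T$ would multiply the regret by the length of the chain.

**1. Algorithmic Contributions.**

**(i) Sparse audits.** An agent holds one arm and tests the others in rare, randomly timed rounds. The rest of the market therefore sees an almost stationary bandit.

**(ii) A shared confidence budget.** The $\log T$ units of evidence needed against an arm are divided among many weak tests. Unless a much rarer estimation error occurs, the market stays unstable only if almost all of these rounds of testing fail. The length of the chain then affects only lower-order terms.

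**2. Technical Contributions.**

**(i) A sharper regret bound from weaker feedback.** Theorem 1 gives the bound for serial dictatorship, and Theorem 7 extends it to arbitrary priorities.

**(ii) Exactness.** Theorem 5 gives a matching lower bound for every consistent policy that plays against AR. Thus AR is a best response to itself among such policies, up to $o(\log T)$. As $\Delta\to0$, its worst-case constant is optimal even among protocols that use collision notifications (Corollary 6).

## 2 PROBLEM SETTING

There are $N$ agents and $K\ge\max(N,2)$ arms. Agent $i$ outranks agent $j$ if $i<j$. An agent that selects arm $k$ is *blocked* if an agent outranking it selects $k$ in the same round, and then receives $0$. Otherwise agent $j$ receives an independent draw from a law $\nu_{jk}$ on $[0,1]$ with mean $\mu_{jk}\in(0,1)$. The $K$ means of each agent are distinct.

**Decentralized algorithms.** Agent $j$ is absent, and earns nothing, during the first $s_j$ rounds. The delays $s_j$ are arbitrary and fixed, and $s=\max_j s_j$. A policy may use only $K$, private randomness, and the agent's own past actions and rewards. In other words, it is an ordinary $K$-armed bandit algorithm.

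**Unique stable matching and regret.** The stable arm $k_j$ of agent $j$ is its best arm outside $\{k_1,\dots,k_{j-1}\}$. Write $\mu_j^*=\mu_{jk_j}$. The regret is
$$R_T^{(j)}=T\mu_j^*-\mathbb E[\text{total reward of agent } j \text{ in rounds }1,\dots,T].$$

Throughout, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

## 3 THE AR ALGORITHM

**Algorithm Overview.** Each agent keeps an *incumbent* arm, initially arbitrary, and divides its own clock into epochs. In an epoch it first estimates its incumbent. It then repeatedly audits the other arms, and moves only to improve on a recorded benchmark. Finally it checks whether it has been displaced, and if so looks for a new arm.

**Notation.** Epoch $r=1,2,\dots$ uses the parameters
$$w=2^{-r^3},\qquad p=\frac{w}{2K},\qquad b=40\big(r^3+\lceil\log K\rceil\big),\qquad B=\frac b{w^2},\qquad W=\frac{2KB}{p}.$$
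We add a subscript $r$ when needed. The epoch has $\Phi_r=(r+2)K^2+1$ phases of $3W$ rounds each. Its length and its test threshold are
$$L_r=3W_r\Phi_r=12K^2b_r\Phi_r8^{r^3},\qquad \ell_r=\log4+\frac{\log(2L_{r+1}/L_r)}{rK^2}.$$

• **Probes.** In each of the middle $W$ rounds of a phase, the agent tosses a coin with heads probability $p$. On heads, if the phase still requires a sample, it plays the required arm and records the reward. This is a *probe*. In all other rounds it plays its incumbent and ignores the reward. To *measure* an arm is to average $B$ probes of it.

• **Audits.** Given a benchmark $m\in[0,1]$, put $\theta=m-w$. To *audit* an arm, the agent takes fresh probes $Y_1,Y_2,\dots$ of it and computes
$$V_n=\int_0^1\prod_{i=1}^n\Big(1-\lambda+\lambda\,\frac{1-Y_i}{1-\theta}\Big)\,d\lambda .$$
The audit stops, and the arm is *dismissed* for this phase, at the first $n\le B$ with $V_n\ge e^{\ell_r}$. If there is no such $n$, the $B$ probes count as a measurement.

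• **Epoch $r$.** The agent sets $U=[K]$ and $m=0$, marks itself as not retired, and runs three blocks.

⋄ **Calibration block** (one phase). Measure the incumbent, and set $m$ to the result.

⋄ **Audit block** ($(r+1)K^2$ phases). In each phase:

1. Audit, in turn, every arm of $U$ other than the incumbent.
2. Remove from $U$ every arm whose measurement in this phase exceeds $w$.
3. If the largest measurement of this phase exceeds $m+3w$, make its arm the incumbent and set $m$ to that measurement.

⋄ **Repair block** ($K^2$ phases). In each phase, an agent that has not retired does the following:

1. Measure the incumbent. If the result exceeds $w$, take no more probes in this phase.
2. Otherwise measure all other arms. If the largest result exceeds $8w$, make its arm the incumbent. If not, *retire*: keep the incumbent and stop probing for the rest of the epoch.

Ties are broken by index, and updates take effect at the end of the phase. A phase requires at most $KB$ probes. If there are too few heads to complete it, no update is made.

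## 4 REGRET UPPER BOUND

**Dominated arms and gaps.** The arms $k_1,\dots,k_{j-1}$ are *dominated* for agent $j$. Let $\mathcal A_j=[K]\setminus\{k_1,\dots,k_j\}$, and put $\Delta_{jk}=\mu_j^*-\mu_{jk}>0$ for $k\in\mathcal A_j$. Let $\Delta$ be the minimum of all these gaps and all the $\mu_j^*$. If $K>N$, this is the gap of Sankararaman et al. (2021). If $K=N$, it is the smaller of their gap and $\mu_N^*$.

Let $D_{\inf}(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean above $x$, and let $\mathrm{kl}$ be the Bernoulli divergence. For $0\le\eta\le\Delta/4$, define
$$c_j(\eta)=\underbrace{\sum_{k\in\mathcal A_j}\frac{\Delta_{jk}+\eta}{D_{\inf}(\nu_{jk},\mu_j^*-\eta)}}_{\text{sub-optimal arms}}+\underbrace{\sum_{i<j}\frac{\mu_j^*}{D_{\inf}(\nu_{ik_j},\mu_i^*-\eta)}}_{\text{collisions}}+\underbrace{\frac{(j-1)(\mu_j^*+\eta)}{\mathrm{kl}(\eta,\mu_j^*-\eta)}}_{\text{dominated arms}},$$
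and write $c_j=c_j(0)$.

**Theorem 1.** *Let all agents run AR. For every agent $j$, every $T\ge3$ and every $\eta\in(0,\Delta/4]$,*
$$R_T^{(j)}\le c_j(\eta)\,H(T)+\Psi, \tag{1}$$
*where, with $\Gamma=\eta^{-3}+s$,*
$$H(T)=\log T+CK^2(\log T)^{2/3}\log\frac{\log T}{\eta},\qquad \Psi=CK^4(\log K)\,\Gamma\,e^{C(\log\Gamma)^{2/3}}.$$
*Consequently $\limsup_{T\to\infty}R_T^{(j)}/\log T\le c_j$.*

The number $\eta$ appears only in the analysis.

**Corollary 2.** *We have $c_j\le\frac{j-1}{2\Delta^2}+\frac{K-j}{2\Delta}+j-1$. Moreover, for all $T\ge3$,*
$$R_T^{(j)}\le\Big(\frac{4(j-1)}{\Delta^2}+\frac{5K}{\Delta}\Big)\log T+\mathrm{poly}(K,1/\Delta,s).$$

The collision term for UCB-D3 sums over all higher ranked agents and all $K-j+1$ non-dominated arms. Here only the arm $k_j$ appears, and it carries the single-agent constant of Lai and Robbins (1985) and Burnetas and Katehakis (1996).

**Proof sketch of Theorem 1.** Suppose the measurements of an epoch are accurate. If the incumbents form the stable matching, nobody moves. Otherwise, as long as some agent has an arm left to discover, each audit phase either shrinks a set $U$ or contains a false dismissal. The sets shrink at most $K^2$ times. So the audit block finishes its work unless $rK^2$ phases contain false dismissals, which has probability at most $L_r/(2L_{r+1})$. The repair block then acts as deferred acceptance and ends at the stable matching. It follows that the expected time spent in unstable epochs is finite, while the audit thresholds telescope to about $\log T$. The full proof is in Appendix A.

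## 5 INCENTIVE COMPATIBILITY

Sankararaman et al. (2021) bound the gain from deviating from UCB-D3 by $O(\log T)$, which is the order of the regret itself. Some restriction is needed to do better, because a policy that happens to play $k_j$ forever saves all of its exploration. We require only that the deviating policy can learn when it is alone.

**Definition 3.** A policy is *consistent* if, on every instance with $N=1$, its regret is $o(T^\alpha)$ for all $\alpha>0$.

We say that an instance has *hidden collisions* if $\nu_{ik_i}(\{0\})>0$ for every $i$. A zero reward on the stable arm then does not reveal a collision. All Bernoulli instances have this property.

**Proposition 4.** *Let all agents other than $j$ run AR. If agent $j$ replaces AR by any policy, its expected total reward increases by at most $O(\log T)$. If that policy is consistent and collisions are hidden, the increase is at most $o(\log T)$.*

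The proof is in Appendix B.

## 6 REGRET LOWER BOUND

**Theorem 5.** *Suppose that collisions are hidden, agents $1,\dots,j-1$ run AR, and agent $j$ runs any consistent policy. Then*
$$\liminf_{T\to\infty}R_T^{(j)}/\log T\ge c_j .$$
*In particular, $R_T^{(j)}/\log T\to c_j$ when all agents run AR.*

The stable arms need not be the agents' favorite arms here. For comparison with arbitrary joint protocols, we combine Corollary 2 with the lower bound of Sankararaman et al. (2021).

**Corollary 6.** *Fix $K\ge N\ge j\ge2$ and let $\Delta\to0$. Every instance with gap $\Delta$ has $c_j\le(1+o(1))\frac{j-1}{2\Delta^2}$. On some Bernoulli instance with gap $\Delta$, every uniformly consistent decentralized protocol, even with collision notifications, has $\liminf_T R_T^{(j)}/\log T\ge(1-o(1))\frac{j-1}{2\Delta^2}$.*

Both results are proved in Appendix C.

### 6.1 Comment on the Scope of the Bounds

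We do not claim that $c_j$ is the smallest coefficient over all joint protocols on each instance. If higher ranked agents announce their exploration, the others can move out of the way. Theorem 5 concerns what an agent can achieve on its own against AR.

The lower-order terms in (1) are also not optimized. They grow as $\Delta^{-3-o(1)}$, whereas those stated for the collision-based algorithms grow as $\Delta^{-2}$ up to logarithms. Their dependence on $K$ is worse as well.

## 7 MODEL EXTENSIONS

AR needs no change when each arm has its own strict ranking of the agents. Write $i\succ_k j$ if arm $k$ ranks $i$ above $j$.

A *profile* is a vector $a\in[K]^N$. Arm $k$ is *available* to $j$ at $a$ if no agent $i\succ_kj$ has $a_i=k$. Put $u_j(k,a)=\mu_{jk}$ if $k$ is available to $j$, and $u_j(k,a)=0$ otherwise. A profile is *stable* if $u_j(k,a)\le u_j(a_j,a)$ for all $j$ and $k$. Stable profiles are exactly the stable matchings. Indeed, if two agents share an arm, the lower ranked one gains by moving to an empty arm. If no arm is shared, a profitable move is a blocking pair.

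Let $\Delta>0$ be any number with the following two properties. One exists because there are finitely many profiles and each agent's means are positive and distinct.

- **(G1)** At every unstable profile $a$, some $j$ and $k$ satisfy $u_j(k,a)\ge u_j(a_j,a)+\Delta$.
- **(G2)** At every stable profile $M$, the gap $g_{jk}:=\mu_{jM_j}-u_j(k,M)$ is at least $\Delta$ for all $j$ and all $k\ne M_j$.

Fix a stable $M$ and $k\ne M_j$. Let $\nu_{jk}^\eta$ be $\nu_{jk}$ if $k$ is available to $j$ at $M$, and the Bernoulli law of mean $\eta$ otherwise. Define
$$I^\eta_{jk}=D_{\inf}(\nu^\eta_{jk},\mu_{jM_j}-\eta),\qquad c_j(M,\eta)=\sum_{k\ne M_j}\frac{g_{jk}+\eta}{I^\eta_{jk}}+\sum_{i\succ_{M_j}j}\frac{\mu_{jM_j}}{I^\eta_{iM_j}} .$$
As in Liu et al. (2021), regret is measured against the agent's least preferred stable partner.

**Theorem 7.** *Let all agents run AR in a market with arbitrary priorities.*

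*(a) Almost surely, the incumbents are eventually constant and form a stable matching. The bound (1) holds with $\max_Mc_j(M,\eta)$ in place of $c_j(\eta)$, where $M$ ranges over the stable matchings.*

*(b) If the stable matching $M$ is unique and every $\nu_{iM_i}$ has an atom at $0$, then $R_T^{(j)}/\log T\to c_j(M,0)$.*

This covers every market with a unique stable matching, including those that fail the sequential preference condition discussed by Sankararaman et al. (2021).

## 8 RELATED WORK

The closest results are those of Sankararaman et al. (2021) and Wang and Li (2024). The latter prove, for subgaussian rewards, a bound with collision term $32j\log T/\Delta_{\rm all}^2$, where $\Delta_{\rm all}$ is the smallest difference between any two means of one agent. Their algorithm uses $N$, $T$ and communication by collisions. Basu et al. (2021), Kong and Li (2023) and Kong et al. (2024) treat general markets with feedback about matches, and reach the agent-optimal stable matching. Xu et al. (2026) determine the attainable regret coefficients for centralized Gaussian serial dictatorships in which the agents have distinct favorite arms.

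Other work reduces coordination. Liu et al. (2021) obtain $O(\log^2T)$ regret in general markets, with observed winners and a constant exponential in $N$. Maheshwari et al. (2022) obtain logarithmic regret without communication in structured markets, with a constant that can also be exponential in $N$. Etesami and Srikant (2024) prove logarithmic regret for payoff-based exponential weights in hierarchical markets. They and Shah et al. (2024) also give convergence results for general markets. These works do not identify exact regret constants. Unlike several of their algorithms, AR has all agents follow one fixed schedule, though each does so on its own clock.

AR uses three existing ideas. Testing an incumbent by rare random experiments is the regret testing of Foster and Young (2006). Letting matched agents improve first and unmatched agents move afterwards is the two-phase path to stability of Ackermann et al. (2011). The statistic $V_n$ combines the universal portfolio of Cover (1991) with the duality of Honda and Takemura (2010), as in Agrawal et al. (2021).

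### 8.1 Comparison with Related Models

Lugosi and Mehrabian (2018) and Huang et al. (2021) study multi-player bandits without collision information. There, all colliding players receive zero and regret is summed over the team. Here one agent wins each collision, and its exploration is paid for by another. This produces the collision term of order $1/\Delta^2$ in $c_j$.

## 9 CONCLUSION

Competing agents can reach order-optimal regret from their own rewards alone, with a constant that no consistent unilateral deviation improves when collisions are hidden. We leave open whether the remainder can be reduced to order $\Delta^{-2}$, and what it costs to reach the agent-optimal stable matching under this feedback.

## Appendix A. Analysis of the Algorithm and Proof of Theorem 1

### A.1 Plan of the Proof

We prove Theorem 7(a), using the notation of Section 7. Section A.4 bounds the time spent away from stability, and Section A.5 bounds the length of an audit at a stable profile. Section A.6 combines the two. Section A.7 deduces Theorem 1 and Corollary 2.

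### A.2 Notation and Definitions

Fix $\eta\in(0,\Delta/4]$. Let $r_0$ be the least $r$ with $8^{r^3}\ge27\Gamma$. Then $r_0\ge2$, and every epoch $r\ge r_0$ satisfies
$$w\le\eta/3,\qquad 9w<\Delta,\qquad W\ge s .$$
All lemmas in this appendix concern these epochs. Minimality gives $8^{(r_0-1)^3}<27\Gamma$. Hence $r_0\le C(\log\Gamma)^{1/3}$ and $8^{r_0^3}\le27\Gamma\cdot8^{3r_0^2}$. The formula for $L_r$ now yields
$$L_{r_0}\le CK^4(\log K)\,\Gamma e^{C(\log\Gamma)^{2/3}},\qquad 2\le L_{r+1}/L_r\le e^{Cr^2}\quad(r\ge1). \tag{2}$$

Let $\mathcal F_t$ contain the random bits, actions and rewards of all agents through global round $t$.

Consider a phase that occupies the local rounds $(t,t+3W]$. Call the global rounds $(t+W,t+3W]$ its *core*. Since $s\le W$, all agents are in this phase throughout the core, and all their probes for the phase fall in the core. The states with which they begin the phase are $\mathcal F_{t+W}$-measurable. Conditioning on the *start* of the phase means conditioning on $\mathcal F_{t+W}$.

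The *profile of the phase* is its vector $a$ of incumbents. We write $m_j$ and $U_j$ for the variables of agent $j$.

### A.3 Technical Preliminaries

Let $\nu$ be a law on $[0,1]$ with mean $\mu$, and let $\mu<x<1$. Honda and Takemura (2010) show that
$$D_{\inf}(\nu,x)=\max_{0\le\lambda\le1}\mathbb E_{X\sim\nu}\log\Big(1-\lambda+\lambda\frac{1-X}{1-x}\Big). \tag{3}$$
Data processing and Pinsker's inequality give $D_{\inf}(\nu,x)\ge\mathrm{kl}(\mu,x)\ge2(x-\mu)^2$. The first inequality is an equality for Bernoulli $\nu$. Therefore
$$I^\eta_{jk}\ge2(g_{jk}-2\eta)^2\ge g_{jk}^2/2\ge8\eta^2. \tag{4}$$
By (3), $0\le D_{\inf}(\nu,x)-D_{\inf}(\nu,x-\eta)\le\log(1+\frac{\eta}{1-x})$ whenever $x-\eta>\mu$. Together with the continuity of $\mathrm{kl}$, this shows that
$$c_j(M,\eta)\to c_j(M,0)\quad\text{as }\eta\to0. \tag{5}$$

We also use Cover's inequality. For $z_1,\dots,z_n\ge0$ and $\lambda_0\in[0,1]$,
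$$\int_0^1\prod_{i=1}^n(1-\lambda+\lambda z_i)\,d\lambda\ge\frac1{n+1}\prod_{i=1}^n(1-\lambda_0+\lambda_0z_i). \tag{6}$$
To see this, expand both products. Then use $\int_0^1\lambda^d(1-\lambda)^{n-d}d\lambda=1/\big((n+1)\binom nd\big)$ and $\binom nd\lambda_0^d(1-\lambda_0)^{n-d}\le1$.

Next consider a probe $Y$ of arm $k$ by agent $j$ in a phase with profile $a$. Condition on everything before that round and on $j$'s own coin in it. The other coins are independent, so:

- **(P1)** Another agent probes in that round with probability at most $Np\le w/2$.
- **(P2)** The mean of $Y$ is within $w/2$ of $u_j(k,a)$.
- **(P3)** If $k$ is available, $Y$ is stochastically dominated by $\nu_{jk}$. Otherwise it is dominated by the Bernoulli law of mean $\eta$.

Properties (P2) and (P3) hold because blocking only lowers a reward, and because, when nobody else probes, $j$ is blocked exactly if $k$ is unavailable.

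When a sequence of probes ends early, we extend it for the analysis by independent draws from $\nu_{jk}$ if $k$ is available, and by zeros otherwise. This preserves (P2) and (P3).

Let $G_r$ be the event that, in every phase of epoch $r$, every agent gets at least $KB$ heads and every completed measurement is within $w$ of the corresponding $u_j(k,a)$. Put $\delta_r=\mathbb P(G_r^c)$.

**Lemma 8.** $\sum_{r\ge r_0}\delta_rL_{r+1}\le C$.

*Proof.* The number of heads is binomial with mean $2KB$, so it is below $KB$ with probability at most $e^{-KB/4}\le e^{-b/2}$. By (P2) and the Azuma–Hoeffding inequality, the average of $B$ probes errs by more than $w$ with probability at most $2e^{-Bw^2/2}=2e^{-b/2}$. There is at most one sequence of probes for each agent, arm and phase. Thus
$$\delta_r\le3K^2\Phi_re^{-b/2}\le3K^{-18}\Phi_re^{-20r^3}.$$
Also $L_{r+1}\le12K^2b_{r+1}\Phi_{r+1}e^{17r^3}$, because $(r+1)^3\le8r^3$. The product is at most $Cr^5e^{-3r^3}$. ∎

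### A.4 Time Spent away from Stability

**Lemma 9 (audit block).** *There is an event $F_r$, of conditional probability at most $L_r/(2L_{r+1})$ given the start of epoch $r$, such that on $G_r\setminus F_r$ the audit block ends at a profile $a$ with*
$$u_j(k,a)\le\mu_{ja_j}+5w\quad\text{for all }j,k. \tag{7}$$

*Proof.* Call a pair $(j,k)$ *live* if $k\in U_j\setminus\{a_j\}$ and $u_j(k,a)>m_j+2w$. Call an audit phase *faulty* if it begins with a live pair and the audit of the lexicographically first such pair ends in dismissal.

By (P2), the probes of that audit have conditional mean above $\theta=m_j-w$. So $V_n$ is a nonnegative supermartingale with $V_0=1$. By Ville's inequality, the phase is faulty with probability at most $e^{-\ell_r}$, given its start.

Let $F_r$ be the event that at least $rK^2$ of the $(r+1)K^2$ audit phases are faulty. A union bound over sets of phases, with successive conditioning, bounds its conditional probability by
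$$2^{(r+1)K^2}e^{-rK^2\ell_r}\le(4e^{-\ell_r})^{rK^2}=\frac{L_r}{2L_{r+1}}.$$

Now work on $G_r\setminus F_r$. If a phase begins with no live pair, every measurement of agent $j$ is at most $m_j+3w$. Nobody moves, and the phase ends with no live pair.

If a phase begins with a live pair and is not faulty, the first live pair $(j,k)$ yields a measurement above $m_j+w\ge w$. Hence $k$ leaves $U_j$. This happens at most $NK\le K^2$ times. If a live pair remained after the block, every phase would have begun with one, and at least $rK^2$ phases would be faulty. So no live pair remains.

Two invariants hold throughout the block:
$$m_j\le\mu_{ja_j}+w,\qquad \mu_{jk}\le m_j+4w\quad\text{for }k\notin U_j .$$
The first holds because $m_j$ is a past measurement of the current incumbent. For the second, an arm leaves $U_j$ only after a measurement above $w$. It was therefore available, and that measurement is at least $\mu_{jk}-w$. After the update in that phase the measurement is at most $m_j+3w$, and $m_j$ never decreases.

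At the end of the block, every $k\ne a_j$ thus satisfies $u_j(k,a)\le m_j+4w\le\mu_{ja_j}+5w$. The case $k=a_j$ is trivial. ∎

**Lemma 10 (repair block).** *On $G_r$, if the repair block begins at a profile satisfying (7), it ends at a stable profile.*

*Proof.* Call an agent *seated* if its incumbent is available to it. Consider a repair phase whose profile $a$ satisfies (7).

A seated agent does not move. Indeed, if its first measurement is at most $w$, then $\mu_{ja_j}\le2w$. By (7), all its other measurements are then at most $8w$.

In particular, the highest ranked holder of each occupied arm stays. So an arm unavailable to an agent remains unavailable, and no value $u_j(k,\cdot)$ increases. This preserves (7) for the agents that stay.

An agent that moves is unseated. Its new arm $k'$ has the largest measurement, and that measurement exceeds $8w$. Hence $k'$ was available, and $\mu_{jk'}\ge u_j(k,a)-2w$ for every $k$. So (7) is preserved for this agent as well. By induction, all these statements hold throughout the block.

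An agent leaves only arms that stay unavailable, and enters only available arms. It therefore moves at most $K-1$ times, and it retires at most once. An unseated agent that has not retired measures at most $w$ on its incumbent, so it moves or retires in that phase. If a phase begins with no such agent, nobody moves and none appears later.

Suppose such an agent remained after the block. Then each of the $K^2$ phases contained a move or a retirement. But that agent has not retired, so there were at most $NK-1$ of these events, a contradiction.

Every agent therefore ends seated or retired. By (7), a seated agent gains at most $5w$ by changing arms. A retired agent had $u_j(k,\cdot)\le9w$ for all $k$ when it retired, and these values have not increased. Since $9w<\Delta$, the final profile is stable by (G1). ∎

Call epoch $r$ *calm* if it begins at a stable profile and $G_r$ holds.

**Lemma 11.** *In a calm epoch with initial profile $M$, nobody moves, and agent $j$ plays arms other than $M_j$ only in audit probes. Throughout the audit block, $m_j\ge\mu_{jM_j}-w$.*

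*Proof.* Calibration gives the bound on $m_j$. While the profile is $M$, every measurement of agent $j$ is at most $\mu_{jM_j}+w\le m_j+2w$. So there is no move in the audit block. By (G2), $\mu_{jM_j}\ge\Delta>2w$. In the repair block, every measurement of the incumbent therefore exceeds $w$. ∎

**Lemma 12.** $\sum_{r\ge r_0}L_r\,\mathbb P(\text{epoch } r\text{ is not calm})\le2L_{r_0}+C$.

*Proof.* Let $q_r$ be the probability that epoch $r$ begins at an unstable profile. By Lemmas 9–11, epoch $r+1$ begins at an unstable profile only if $G_r$ fails, or if epoch $r$ began at an unstable profile and $F_r$ occurred. Hence
$$L_{r+1}q_{r+1}\le\tfrac12L_rq_r+\delta_rL_{r+1}.$$
Summing and using Lemma 8 gives $\sum_{r\ge r_0}L_rq_r\le2L_{r_0}+C$. Finally, epoch $r$ fails to be calm with probability at most $q_r+\delta_r$. ∎

### A.5 Length of an Audit

Call an audit phase *regular for $M$* if its profile is the stable matching $M$ and $m_i\ge\mu_{iM_i}-w$ for every $i$. Whether this holds is determined at the start of the phase.

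**Lemma 13.** *Given the start of a phase that is regular for $M$, the expected number of probes of an arm $k\ne M_j$ by agent $j$ is at most $\big(\ell_r+C\log(r/\eta)\big)/I^\eta_{jk}$.*

*Proof.* Write $I=I^\eta_{jk}$ and $x=\mu_{jM_j}-\eta$. Since $2w\le\eta$, the audit uses $\theta\ge x$. Let $\lambda_0$ attain the maximum in (3) for $\nu^\eta_{jk}$ and $x$. Put
$$\varphi(y)=\log\Big(1-\lambda_0+\lambda_0\frac{1-y}{1-x}\Big),\qquad S_n=\sum_{i\le n}\varphi(Y_i).$$
The function $\varphi$ is nonincreasing and at most $\log(1/\eta)$. By (P3), each increment of $S_n$ is integrable and has conditional mean at least $I$. By (6) and $\theta\ge x$, we have $S_n\le\log V_n+\log(n+1)$.

Let $\sigma\in[1,B]$ be the stopping time of the audit on the extended sequence. It bounds the actual number of probes. Since $V_{\sigma-1}<e^{\ell_r}$,
$$S_\sigma\le A+\log\sigma,\qquad\text{where }A=\ell_r+\log(1/\eta).$$
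Optional stopping and Jensen's inequality give $I\,\mathbb E\sigma\le A+\log\mathbb E\sigma$.

The right side is at most $(A+1)\sqrt{\mathbb E\sigma}$, so $\mathbb E\sigma\le((A+1)/I)^2$. Substituting this into the logarithm gives
$$I\,\mathbb E\sigma\le A+2\log\frac{A+1}{I}.$$
The claim follows because $I\ge8\eta^2$ by (4), and $\ell_r\le Cr$ by (2). ∎

### A.6 Regret Decomposition and Proof of Theorem 7(a)

By Lemma 12 and the Borel–Cantelli lemma, almost surely all but finitely many epochs are calm. Lemma 11 then gives the convergence claim.

For the regret, replace each reward by its conditional mean given that round's actions. Let $\tau_r=L_1+\dots+L_r$, and let $J_r$ be the set of global rounds $(\tau_{r-1}+s,\tau_r+s]$.

At most $2L_{r_0}$ rounds precede $J_{r_0}$. By Lemma 12, the sets $J_r$ of the epochs that are not calm have expected total size at most $2L_{r_0}+C$. By (2), all these rounds together cost at most $\Psi$.

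During $J_r$, each agent is either in epoch $r$ or in the first $W_{r+1}$ rounds of epoch $r+1$, where it does not probe. So if epoch $r$ is calm with profile $M$, all agents follow $M$ during $J_r$, except for the audit probes of epoch $r$. The benchmark reward of agent $j$ is at most $\mu_{jM_j}$. Its regret in any part of $J_r$ is therefore covered by these nonnegative charges:

- $g_{jk}$ for each of its own probes of an arm $k\ne M_j$, plus $1$ if another agent probes in the same round;
- $\mu_{jM_j}$ for each probe of $M_j$ by an agent $i\succ_{M_j}j$.

Every audit phase of a calm epoch is regular. We may therefore make these charges in all regular phases, whether or not the epoch turns out to be calm. By Lemma 13, (P1) and $w/2\le\eta$, the expected charge in one audit phase is at most
$$\big(\ell_r+C\log(r/\eta)\big)\max_Mc_j(M,\eta).$$

Let $\bar r$ be the largest $r\ge r_0$ for which $J_r$ meets $[1,T]$. If there is none, we are done. Otherwise $8^{(\bar r-1)^3}\le L_{\bar r-1}\le T$. Thus $\bar r\le2(\log T)^{1/3}$, and (2) gives $\log L_{\bar r+1}\le\log T+C\bar r^2$. The definition of $\ell_r$ and (2) also give
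$$(r+1)K^2\ell_r\le\log(L_{r+1}/L_r)+CrK^2 .$$
The logarithms telescope, so
$$\sum_{r=r_0}^{\bar r}(r+1)K^2\big(\ell_r+C\log(r/\eta)\big)\le\log L_{\bar r+1}+CK^2\bar r^2\log(\bar r/\eta)\le H(T). \tag{8}$$
This proves the regret bound. ∎

### A.7 Proofs of Theorem 1 and Corollary 2

In a serial dictatorship, let $M=(k_1,\dots,k_N)$. The arms unavailable to $j$ at $M$ are exactly its dominated arms. So $g_{jk}=\Delta_{jk}$ for $k\in\mathcal A_j$, and $g_{jk}=\mu_j^*$ for dominated $k$. This gives (G2) and $c_j(M,\eta)=c_j(\eta)$.

If $a\ne M$, let $j$ be the first agent with $a_j\ne k_j$. Its available arms are the same as at $M$, so it gains $g_{ja_j}\ge\Delta$ by moving to $k_j$. This gives (G1) and the uniqueness of $M$. Theorem 1 now follows from Theorem 7(a) and (5).

The bound on $c_j$ in Corollary 2 follows from Pinsker's inequality and $\mathrm{kl}(0,x)\ge x$. For the second claim, take $\eta=\Delta/4$. By (4),
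$$c_j(\eta)\le\frac{2(j-1)}{\Delta^2}+\frac{5K}{2\Delta}.$$
The second term of $H(T)$ is increasing in $T$, and is at most $\log T$ once $\log T\ge CK^6\log^3(K/\eta)$. Hence $H(T)\le2\log T+CK^6\log^3(K/\eta)$ for all $T\ge3$. Finally, $\Psi\le CK^5\Gamma^2$. ∎

## Appendix B. Incentive Compatibility: Proof of Proposition 4

Let the stable matching $M$ be unique, and fix an agent $j$. Its *rivals* are the agents that outrank it at some arm. Let $e_t$ be the conditional probability, given $\mathcal F_{t-1}$, that some rival $i$ does not play $M_i$ in round $t$.

**Lemma 14.** *Suppose that all agents run AR, or that the market is a serial dictatorship and agents $1,\dots,j-1$ run AR. Then*
$$\mathbb E\sum_{t\le T}e_t=O(\log T),\qquad \mathbb E\,\#\{t:e_t>\zeta\}<\infty\quad\text{for every }\zeta>0. \tag{9}$$

*Proof.* Suppose first that all agents run AR. By Section A.6, the expected number of rounds outside the sets $J_r$ of calm epochs is finite. Inside those sets, every departure from $M$ is an audit probe in a regular phase. By Lemma 13 and (8), the expected number of these up to time $T$ is $O(\log T)$. This proves the first claim.

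The incumbents in round $t$ are $\mathcal F_{t-1}$-measurable. In all but a set of rounds of finite expected size, all agents are present with incumbents $M$. In such a round, $e_t$ is at most the sum of the agents' current probe probabilities. This sum is deterministic and tends to zero, which proves the second claim.

In a serial dictatorship, the play of agents $1,\dots,j-1$ does not depend on the remaining agents. So the second case follows from the first. ∎

*Proof of Proposition 4.* When all rivals play their stable arms, no arm gives agent $j$ a mean reward above $\mu_j^*$. By (9), any policy therefore earns at most $T\mu_j^*+O(\log T)$. By Theorem 1, AR earns at least $T\mu_j^*-c_j\log T-o(\log T)$. This proves the first claim.

By Theorem 5, proved below from Lemma 14, a consistent policy earns at most $T\mu_j^*-c_j\log T+o(\log T)$ when collisions are hidden. This proves the second. ∎

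## Appendix C. Proof of Regret Lower Bound

### C.1 Regret and Divergence Decompositions

The argument is the classical change of measure. Here the alternative is a bandit in which agent $j$ is alone. We must check that the rivals' probes reveal only $o(\log T)$ information about which of the two environments the agent is in.

Keep the notation of Appendix B, and write $k_*=M_j$ and $\mu_*=\mu_{jk_*}$. Let $n_{jk}$ be the expected number of rounds up to $T$ in which $j$ selects $k$. Let $\beta_t(k)$ be the conditional probability, given $\mathcal F_{t-1}$, that some agent $i\succ_kj$ selects $k$ in round $t$.

**Lemma 15.** *Suppose that (9) holds, that $\nu_{jk_*}(\{0\})>0$, and that agent $j$ runs a consistent policy. Along any sequence $T\to\infty$ on which $R_T^{(j)}/\log T$ is bounded above,*
$$R_T^{(j)}\ge\sum_{k\ne k_*}g_{jk}n_{jk}+\mu_*\,\mathbb E\sum_{t\le T}\beta_t(k_*)-o(\log T), \tag{10}$$
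$$n_{jk}\ge(1-o(1))\frac{\log T}{I^0_{jk}}\quad\text{for every }k\ne k_*. \tag{11}$$

*Proof.* Given $\mathcal F_{t-1}$, the agents' actions in round $t$ are independent. So if $j$ selects $k$, its reward has conditional law
$$\big(1-\beta_t(k)\big)\nu_{jk}+\beta_t(k)\,\delta_{\{0\}}, \tag{12}$$
where $\delta_{\{0\}}$ is the point mass at zero. If $k$ is available to $j$ at $M$, then $\beta_t(k)\le e_t$. Otherwise $1-\beta_t(k)\le e_t$.

Put $n=\sum_{k\ne k_*}n_{jk}$. Let $\rho$ be the expected sum of $e_t$ over the rounds $t\le T$ in which $j$ selects an arm other than $k_*$. Splitting the rounds according to whether $e_t>\zeta$, we obtain from (9) that
$$\rho\le\zeta n+O_\zeta(1)\quad\text{for every }\zeta>0,\qquad\mathbb E\sum_{t\le T}e_t^2=o(\log T). \tag{13}$$

*Regret.* Selecting $k_*$ costs $\mu_*\beta_t(k_*)$, and being absent costs at least as much. Selecting $k\ne k_*$ costs at least
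$$g_{jk}-e_t\ge g_{jk}+\mu_*\beta_t(k_*)-2e_t.$$
Summing gives (10) with $2\rho$ in place of $o(\log T)$. Taking $\zeta=\Delta/4$ in (13) shows that $R_T^{(j)}\ge\Delta n/2-O(1)$. So $n=O(\log T)$ along the sequence. Then (13) gives $\rho=o(\log T)$, which proves (10).

*Divergence.* Fix $k\ne k_*$. Choose a law $\nu'$ on $[0,1]$ with mean above $\mu_*$ and $\mathrm{KL}(\nu^0_{jk},\nu')<\infty$. Put $\xi_l=(\delta_{\{0\}}+\nu_{jl})/2$. For small $\gamma>0$, define a single-agent instance by
$$Q_{k_*}=\nu_{jk_*},\qquad Q_k=(1-\gamma)\nu'+\gamma\xi_k,\qquad Q_l=(1-\gamma)\nu^0_{jl}+\gamma\xi_l\quad(l\ne k,k_*).$$
For all sufficiently small $\gamma$, its means are distinct and lie in $(0,1)$, and $k$ is its best arm. With $\gamma'=-\log(1-\gamma)$,
$$\mathrm{KL}(\nu^0_{jk},Q_k)\le\mathrm{KL}(\nu^0_{jk},\nu')+\gamma',\qquad\mathrm{KL}(\nu^0_{jl},Q_l)\le\gamma'\quad(l\ne k,k_*).$$

For any $l\ne k_*$, both $\delta_{\{0\}}$ and $\nu_{jl}$ have divergence at most $\log(2/\gamma)$ from $Q_l$. By convexity, the law (12) for arm $l$ has divergence at most $\mathrm{KL}(\nu^0_{jl},Q_l)+e_t\log(2/\gamma)$ from $Q_l$. For arm $k_*$, the inequality $\mathrm{KL}\le\chi^2$ bounds the divergence by $e_t^2/\nu_{jk_*}(\{0\})$.

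Let $\mathbb P_T$ be the law of agent $j$'s own history over its $T-s_j$ rounds in the market. Let $\mathbb Q_T$ be the law of the same history in the single-agent instance. Under $\mathbb P_T$, the law of a reward given the agent's own history and action is an average of the laws (12). The chain rule, convexity and (13) therefore give
$$\mathrm{KL}(\mathbb P_T,\mathbb Q_T)\le n_{jk}\,\mathrm{KL}(\nu^0_{jk},\nu')+\gamma'n+o(\log T).$$

Let $E$ be the event that $j$ selects $k$ in more than half of its rounds. Markov's inequality gives $\mathbb P_T(E)=O(\log T/T)$, and consistency gives $\mathbb Q_T(E^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that
$$\mathbb P_T(E)+\mathbb Q_T(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_T,\mathbb Q_T)}.$$
Hence the divergence is at least $(1-o(1))\log T$. Divide by $\log T$ and let $T\to\infty$. Since $n=O(\log T)$, we may then let $\gamma\to0$. Taking the infimum over $\nu'$ proves (11). ∎

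### C.2 Proofs of Theorem 5 and Theorem 7(b)

AR is consistent, by Theorem 1 with $N=1$. When all agents run AR, each has regret at most $O(\log T)$. Lemmas 14 and 15 then show that
$$n_{ik_*}\ge(1-o(1))\frac{\log T}{I^0_{ik_*}}\qquad\text{for every }i\succ_{k_*}j .$$
The same holds in the setting of Theorem 5, because the play of agents $i<j$ is unaffected by the policies of agents $j,\dots,N$.

Given $\mathcal F_{t-1}$, the agents $i\succ_{k_*}j$ select $k_*$ independently, each with probability at most $e_t$. Bonferroni's inequality and (13) give
$$\mathbb E\sum_{t\le T}\beta_t(k_*)\ge\sum_{i\succ_{k_*}j}n_{ik_*}-N^2\,\mathbb E\sum_{t\le T}e_t^2\ge\sum_{i\succ_{k_*}j}\frac{\log T}{I^0_{ik_*}}-o(\log T).$$

If $\liminf_TR_T^{(j)}/\log T=+\infty$, the lower bound is trivial. Otherwise, apply (10) and (11) along a sequence that attains the lower limit. This yields
$$\liminf_{T\to\infty}\frac{R_T^{(j)}}{\log T}\ge\sum_{k\ne k_*}\frac{g_{jk}}{I^0_{jk}}+\sum_{i\succ_{k_*}j}\frac{\mu_*}{I^0_{ik_*}}=c_j(M,0).$$
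When all agents run AR, Theorem 7(a) and (5) give the matching upper limit. ∎

### C.3 Proof of Corollary 6

The upper bound follows from Corollary 2. For the lower bound we use the following result of Sankararaman et al. (2021, Section 6). They call a protocol uniformly consistent if its total regret is $o(T^\alpha)$ for all $\alpha\in(0,1)$ on all instances. If every agent's stable arm is its best arm, every such protocol satisfies
$$\liminf_{T\to\infty}\frac{R_T^{(j)}}{\log T}\ge\sum_{i<j}\frac{\min_{k\ne k_j}(\mu_j^*-\mu_{jk})}{D_{\inf}(\nu_{ik_j},\mu_i^*)} .$$

Take $\Delta<1/8$ and Bernoulli rewards. Set $\mu_{jj}=1-\Delta$, set $\mu_{ii}=1/2$ for $i\ne j$, and set $\mu_{ij}=1/2-\Delta$ for $i<j$. Choose all remaining means distinct in $(0,\Delta)$. Arm $i$ is both the best arm and the stable arm of agent $i$, and the gap of the instance is $\Delta$. The right side above is at least
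$$\frac{(j-1)(1-2\Delta)}{\mathrm{kl}(1/2-\Delta,\,1/2)}=(1-o(1))\frac{j-1}{2\Delta^2}.$$
∎
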